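\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Poisson Molecular Channels with Free Diffusion in One and Two
Dimensions: Sublinear Growth Laws and the Value of Unbounded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a Molecular Communication (MC) system with a transparent receiver,
conditionally independent Poisson counts, and free diffusion without drift or
degradation. The transmitter's storage is refilled by a continuous,
non-decreasing production function with a bounded production rate. In one or two
dimensions the Inter-Symbol Interference (ISI) is not summable. We show that the
capacity is then zero in the two scenarios below, and we find how many nats can
be sent in $n$ time-slots at any fixed error probability. In the first scenario
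the storage is finite. The answer is of order $n^{3/4}$ on the line, and is
asymptotic to an explicit multiple of $n(\log\log n)^2/\log n$ in the plane. In
the second scenario the storage is unbounded and the production rate has a
positive limit as the storage fills. The answer is then asymptotic to a multiple
of $n^{3/4}\log n$ on the line and of $n\sqrt{\log\log n/\log n}$ in the plane.
The planar constant is explicit. The constant on the line is given by a
variational problem, which we evaluate to within $1.5\%$. Thus unbounded storage
improves on every finite storage by an unbounded factor.
\end{abstract}

\section{Introduction}
A molecular transmitter has to produce the molecules that it releases, and it can
postpone a release only if it has room to store them. Bafghi, Gohari, Mirmohseni
and Nasiri-Kenari \cite{BGMN} describe such a transmitter by a production function
$f$ and connect it to a Poisson channel with coefficients $p_0,p_1,\ldots$. Among
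other results, they show that this channel is no better than a memoryless Poisson
channel of gain $\sum_jp_j$.

For their transparent receiver, free diffusion in $d$ dimensions gives
$p_j\sim\kappa j^{-d/2}$. The gain $\sum_jp_j$ is therefore infinite in a thin
tube ($d=1$) and in a thin film ($d=2$), and the comparison gives no bound. Each
release is observed without end, but it also adds to the counting noise of all
later releases. How much information can be sent through such a medium, and does
it help to store molecules?

Let $M^*(n,\epsilon)$ be the largest size of a code of length $n$ with error
probability at most $\epsilon$. For continuous $f$ and every fixed
$0<\epsilon<1$, we prove that $\log M^*(n,\epsilon)$ behaves as follows.
\begin{center}
\renewcommand{\arraystretch}{2.2}
\begin{tabular}{c|c|c}
 & finite storage & unbounded storage\\ \hline
$d=1$ & $\Theta(n^{3/4})$ &
$\displaystyle\sim J\sqrt{\frac{\kappa\Delta}{32}}\;n^{3/4}\log n$\\
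$d=2$ & $\displaystyle\sim\frac{\kappa\Delta}{2}\,\frac{n(\log\log n)^2}{\log n}$ &
$\displaystyle\sim\frac{\|p\|_2}{2}\sqrt{\frac{\Delta}{\kappa}}\;
n\sqrt{\frac{\log\log n}{\log n}}$
\end{tabular}
\end{center}
For finite storage, $\Delta$ is the largest production rate. For unbounded
storage, it is the limit of the production rate as the storage fills, which we
assume to exist in $(0,\infty)$. The number $J$ is a universal constant between
$0.977$ and $0.992$. For finite storage on the line we determine only the order
of growth.

The two columns differ because the accumulated molecules form a background that
grows with $n$. A transmitter with finite storage can be heard above it only
through long bursts of bounded height. With unbounded storage it can release
single pulses that grow with the background, and their positions can be located
far more precisely. The main difficulty is the converse, since the codeword
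determines its own noise level and may vary that level on many time scales.

\subsection{Related works}
The capacity of the Poisson channel with ISI is studied in \cite{AAGNM}. There
the coefficients are summable, and the capacity theorems concern finite memory.
Finite memory is also assumed in \cite{AG}, which treats the transmission of one
bit. A modulation for limited production and storage is designed in \cite{KMN}.
In energy harvesting, saving before transmitting attains the average-power
capacity when the battery is infinite \cite{OU}, and a finite battery with
constant arrivals gives the window constraint of \cite{JA}. In these works, and
in the memoryless bounds of \cite{BGMN}, storage affects the value of a positive
rate. We know of no earlier determination of the growth of the code size when the
coefficients are not summable.

Two other channels are close to ours. In the channels that heat up of \cite{KLS},
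past inputs raise the noise variance. The signal is not filtered there, and the
results concern capacity per channel use at low and high power. The memoryless
Gaussian intensity channel with small mean input $\varepsilon$ has capacity of
order $\varepsilon\sqrt{\log(1/\varepsilon)}$ \cite{LMW}, with sharp constant
$1/\sqrt2$ \cite{Li}. Our planar law for unbounded storage rests on the same use
of rare pulses, now with a filter and a noise level controlled by the input.

We borrow several techniques. Bounding information by a covering in relative
entropy is standard in statistics \cite{YB}, and adaptive dyadic partitions go
back to \cite{BS}. Testing one band of scales at a time is familiar from
log-correlated fields \cite{Kistler}. The upper bound on $J$ uses a ground state
substitution of the kind in \cite{FS}.

Section~\ref{model} gives the model, and Section~\ref{general} develops general
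bounds. Finite and unbounded storage are treated in Sections~\ref{finite}
and~\ref{unbounded}, and Section~\ref{concl} concludes. Two technical lemmas are
proved in the Appendix.

\section{System Model}\label{model}
\subsection{Notation and Definitions}
Logarithms are natural. Sequences are indexed by $\mathbb Z$ and extended by
zero, and $*$ denotes convolution. The \emph{mass} of $x$ on a set $H$ is
$x(H)=\sum_{t\in H}x_t$. The \emph{cumulative sum} of $e$ is
$E_i=\sum_{t\le i}e_t$, and that of the input $x$ is always called $W$. The letter
$C$ denotes positive constants that depend only on the channel and the input
constraint; $C_\delta$ may also depend on $\delta$. Asymptotic notation refers to
$n\to\infty$ with auxiliary parameters such as $\delta$ fixed, and is uniform over
the inputs under consideration.

\subsection{Channel Model}
Given the releases $x_0,\ldots,x_{n-1}\ge0$, the outputs are independent, with
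$Y_i\sim\mathrm{Poisson}(\lambda_i)$ and $\lambda=p*x$, as in \cite{BGMN}. The
coefficients are samples of the heat kernel in dimension $d\in\{1,2\}$:
\[
p_j=\kappa(j+1)^{-d/2}e^{-\xi/(j+1)},\qquad j\ge0,
\]
where $\kappa>0$ and $\xi\ge0$. Put $p'_j=p_j-p_{j-1}$, so that $\lambda=p'*W$ and
$\sum_jp'_j=0$. We use only that $p_j>0$ for $j\ge0$ and that, as $j\to\infty$,
\begin{equation}\label{taps}
p_j\sim\kappa j^{-d/2},\qquad -p'_j\sim\tfrac d2\kappa j^{-d/2-1},\qquad
p'_{j+1}-p'_j\sim\tfrac d2(\tfrac d2+1)\kappa j^{-d/2-2}.
\end{equation}
In particular, if $|E|\le L$ everywhere and $E$ is constant on $[t,i]$, then
\begin{equation}\label{tail}
|(p'*E)_i|\le CL(1+i-t)^{-d/2}.
\end{equation}
Let $P_T=\sum_{j<T}p_j^2$. As $T\to\infty$, we have $P_T\sim\kappa^2\log T$ if
$d=1$, and $P_T\to\|p\|_2^2$ if $d=2$.

\subsection{Transmitter Model}
Let $f$ be continuous and non-decreasing, with $f(0)>0$. An input is
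\emph{feasible} if
\[
0\le x_i\le s_i,\qquad\text{where } s_0=0,\quad s_{i+1}=f(s_i-x_i).
\]
The storage size $\varphi$ is the limit of the iterates $f^i(0)$. We consider two
scenarios.
\begin{itemize}
\item \emph{Finite storage:} $\varphi<\infty$. We put
$\Delta=\max_{0\le s\le\varphi}(f(s)-s)$.
\item \emph{Unbounded storage:} $\varphi=\infty$, and
$\Delta=\lim_{s\to\infty}(f(s)-s)$ exists in $(0,\infty)$.
\end{itemize}
Among non-negative inputs of length $n$ with $x_0=0$, define
\[
\mathcal B(\sigma,c)=\{x:\ x(H)\le\sigma+c|H|\text{ for all intervals }H\},\qquad
\mathcal U(c)=\{x:\ W_i\le ci\text{ for all }i\ge0\}.
\]
The feasibility statements in the next lemma are the saving arguments of
\cite{BGMN,OU}.

\begin{lem}\label{tx}
(a) With finite storage, all feasible inputs lie in $\mathcal B(\varphi,\Delta)$.
There is an $n_0$ such that every sequence in $[0,\Delta]$ that vanishes before
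$n_0$ is feasible.

(b) With unbounded storage, for each $c>\Delta$ there is an $s^*$ such that all
feasible inputs lie in $\mathcal U(c)+\mathcal B(0,s^*)$. For each $0<c<\Delta$
there is an $n_0$ such that every $x\ge0$ with $W_i\le c(i-n_0)^+$ is feasible.
\end{lem}
\begin{IEEEproof}
(a) We have $f(\varphi)=\varphi$, so $s_i\le\varphi$. Summing
$s_{i+1}\le s_i-x_i+\Delta$ gives the first claim. The maximum defining $\Delta$
is attained at some $s^*<\varphi$. After finitely many silent slots,
$s_i\ge f(s^*)=s^*+\Delta$, and releases of at most $\Delta$ preserve this
inequality.

(b) For $c>\Delta$, choose $s^*$ with $f(s)\le\max(s,s^*)+c$ for all $s$. Put
$v_i=(s_i-s^*)^+$ and $x'_i=\min(x_i,v_i)$. Then $0\le x_i-x'_i\le s^*$. Also
$v_{i+1}\le v_i-x'_i+c$, so $x'\in\mathcal U(c)$. For $c<\Delta$, choose $s^*$
with $f(s)\ge s+c$ for $s\ge s^*$, and $n_0$ with $f^{n_0}(0)\ge s^*$. By
induction, $s_i-x_i\ge s^*+c(i-n_0)-W_i\ge s^*$ for $i\ge n_0$.
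\end{IEEEproof}

\subsection{Code Size}
Let $M^*(n,\epsilon)$ be the largest number of feasible codewords of length $n$
that can be decoded from $Y_0,\ldots,Y_{n-1}$ with average error probability at
most $\epsilon$. We fix $0<\epsilon<1$ throughout. A silent prefix of $o(n)$ slots
changes none of our asymptotic formulas, and we add one when Lemma~\ref{tx}
requires it.

\section{General Bounds on the Code Size}\label{general}
\subsection{A Lower Bound}
Our codes use position modulation in $K$ disjoint frames, each of length at least
$3Nw$. Number the slots of a frame from zero. The symbol $u\in\{0,\ldots,N-1\}$ is
sent by releasing a mass $L$ evenly over the $w$ slots that start at $(N+u)w$. The
mass may depend on the frame but not on the symbol, and $L_{\max}$ is its largest
value.

Let $\tilde x$ be obtained by spreading each release evenly over its whole frame.
It does not depend on the symbols. The cumulative sum of $x-\tilde x$ is bounded
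by $L_{\max}$ and vanishes at the end of every frame. Bounding the lags below $w$
directly, and summing the others by parts, gives
\begin{equation}\label{level}
\lambda_i\le(p*\tilde x)_i+C\frac{L_{\max}}{w}\sum_{j<w}p_j .
\end{equation}
Within a frame, let $\bar Y_i$ be $Y_i$ minus the intensity that the earlier
frames of $\tilde x$ would produce. By \eqref{tail}, from slot $Nw$ onwards the
mean of $\bar Y_i$ differs from the intensity due to the current frame by at most
\begin{equation}\label{isi}
CL_{\max}(Nw)^{-d/2}.
\end{equation}
Suppose that $\lambda_i\le b$ in the frame, and let $Z=\sum_ia_i\bar Y_i$ with
$0\le a_i\le C$. Then $\operatorname{Var}Z\le b\|a\|_2^2$, and Bernstein's
inequality gives
\begin{equation}\label{bern}
\mathbb P[Z-\mathbb EZ\ge y]\le\exp\Big(-\frac{y^2}{2b\|a\|_2^2+Cy}\Big),
\qquad y>0.
\end{equation}

\begin{lem}\label{list}
Fix $0<\alpha<1$. Suppose that $K\to\infty$ and that all symbol sequences are
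feasible. Suppose that a list of symbols is computed from the outputs of each
frame and that, for every symbol sequence, with probability at least $1-\alpha/2$
this list contains the symbol sent and has at most $N^\alpha$ elements. Then, for
large $n$,
\[
\log M^*(n,\epsilon)\ge K\big((1-\alpha)^2\log N-1\big).
\]
\end{lem}
\begin{IEEEproof}
Replace longer lists by empty ones, and draw the codewords independently and
uniformly. The decoder looks for a unique codeword that belongs to the lists in at
least $(1-\alpha)K$ frames. The lists are independent given the input, so the true
codeword qualifies with probability tending to one. Any other codeword qualifies
with probability at most $2^KN^{-(1-\alpha)^2K}$. At the stated size, the union
bound is at most $(2/e)^K$.
\end{IEEEproof}

\subsection{An Upper Bound}
A \emph{description} is an element of a countable set equipped with lengths $\ell$
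that satisfy $\sum e^{-\ell}\le1$. Descriptions can be concatenated, with the code
for each part depending on the earlier parts, and their lengths add. For $a\ge0$
and $b>0$, let
\[
\psi(a,b)=\frac{(a-b)^2}{b+\min(a,b)}.
\]
\begin{defi}
A set $\mathcal A$ of inputs has \emph{cost at most $U$} if there is a family of
descriptions, each specifying a positive vector $\hat\lambda$, such that every
$x\in\mathcal A$ has a description with
$\ell+\sum_{0\le i<n}\psi(\lambda_i,\hat\lambda_i)\le U$.
\end{defi}

\begin{lem}\label{cover}
If the feasible inputs have cost at most $U$, then
\[
\log M^*(n,\epsilon)\le U+2\sqrt{\frac{U}{1-\epsilon}}+\log\frac2{1-\epsilon}.
\]
If $\mathcal A$ and $\mathcal A'$ have costs at most $U$ and $U'$, then
$\mathcal A+\mathcal A'$ has cost at most $U+U'$.
\end{lem}
\begin{IEEEproof}
We have $a\log(a/b)-a+b\le\psi(a,b)$. This follows from Taylor's formula for
$a\ge b$, and from $\log(b/a)\ge2(b-a)/(a+b)$ for $a<b$. Also
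$a\log^2(a/b)\le(a-b)^2/b\le2\psi(a,b)$. Let $\mathsf P_\lambda$ be the product
Poisson law, and let $\mathsf Q=\sum e^{-\ell}\mathsf P_{\hat\lambda}$. Then
\[
\log(\mathsf P_\lambda/\mathsf Q)\le\ell+
\log(\mathsf P_\lambda/\mathsf P_{\hat\lambda}).
\]
Under $\mathsf P_\lambda$, the right side has mean at most $U$ and variance at
most $2U$. It exceeds $\gamma=U+2\sqrt{U/(1-\epsilon)}$ with probability at most
$(1-\epsilon)/2$. Summing over the disjoint decoding sets of a code of size $M$
gives $1-\epsilon\le e^\gamma/M+(1-\epsilon)/2$, which is the first claim.

For the second, concatenate the descriptions and add the vectors $\hat\lambda$.
The denominator of $\psi$ is superadditive, so $\psi$ is subadditive by the
Cauchy--Schwarz inequality.
\end{IEEEproof}

We describe an input one interval at a time. Let $I\subset[0,n)$ be an interval,
let $b>0$, and let $z\ge0$ be supported on $I$ with mass $m$. A \emph{local
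description} of $z$ at level $b$ specifies a finitely supported $\hat z$ such that
the cumulative sum of $z-\hat z$ is bounded in absolute value by
$C_\delta(1+\sqrt b)\log n$. Its code may depend on $I$, $b$ and an integer
$T\ge2$. Its \emph{local cost} is
\[
\Phi=\ell+\frac{\mathcal E(z-\hat z)}{2b},\qquad\text{where}\quad
\mathcal E(e)=\sum_{i\in I}(p*e)_i^2 .
\]
The following lemma is proved in the Appendix.

\begin{lem}\label{local}
Fix $\delta>0$ and let $n$ be large. Local descriptions exist with the following
costs.

(a) For $d\in\{1,2\}$, any $z$, and $T_0(\delta)\le T\le n$,
\[
\Phi\le(1+\delta)\,m\sqrt{\frac{P_T\log T}{2b}}
+C_\delta\Big(\frac{|I|}{T}+\log n\Big).
\]

(b) If $d=1$, $z\in\mathcal B(\sigma,c)$ and $b$ is bounded below by a positive
constant, then for any $T\ge2$,
\[
\Phi\le Cb^{-1/2}\big(m\log T+|I|/T\big)+C.
\]

(c) If $d=2$ and $z\in\mathcal B(\sigma,c)$, then
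\[
\Phi\le(1+\delta)\frac{\kappa^2c\,m(\log\log n)^2}{2b}
+C\Big(1+\frac{|I|}{\log n}\Big)\log\log n.
\]
\end{lem}

We now combine local descriptions for inputs with $x_0=0$ and total mass $O(n)$.
We use the following parameters.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c|c|c}
 & $m_0$ & $b_0$ & $b^*$ & number of epochs & $R_n$\\ \hline
$d=1$ & $\sqrt n$ & $n^{-1/3}$ & $n^{3/5}$ & $O(\log n)$ & $n^{2/3}\log n$\\
$d=2$ & $n/\log^3n$ & $1/\log n$ & $\log^2n$ & $O(n/\log^9n)$ & $n/\log n$
\end{tabular}
\end{center}
Let $I_0=\{0\le i<n:W_i\le m_0\}$. Divide the remaining slots into intervals called
\emph{epochs}. They may depend on $x$, and their number must be as in the table.
For an epoch $I$, let $z^I$ be $x$ restricted to $I\setminus\{\min I\}$, and put
\[
m_I=z^I(I),\qquad\beta_I=\min_{i\in I}\lambda_i,\qquad
b_I=\min\big(b^*,\lfloor n\beta_I\rfloor/n\big).
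\]
Since $p_j\ge n^{-d/2}/C$ for $0\le j<n$, we have
\begin{equation}\label{floor}
b_I\ge\frac{W_{\min I}}{Cn^{d/2}},\qquad
\frac1{b_I}\le\frac{1+o(1)}{\beta_I}+\frac1{b^*}.
\end{equation}

\begin{lem}\label{glue}
Suppose that, for every $x\in\mathcal A$, the sequences $z^I$ have local
descriptions at the levels $b_I$, with parameters $T\le n$, whose local costs sum
to at most $U$. Then $\mathcal A$ has cost at most $(1+\delta)U+O(R_n)$.
\end{lem}
\begin{IEEEproof}
Specify $I_0$, and describe $x$ on it by Lemma~\ref{local}(a) with $b=b_0$ and
$T=n$. Put $\hat\lambda=\max(b_0,p*\hat z)$ there. For all real $v$ we have
$\psi(a,\max(b_0,v))\le b_0+(a-v)^2/b_0$. Hence $I_0$ contributes
$O(nb_0+m_0b_0^{-1/2}\log n)=O(R_n)$.

For each epoch, give its endpoints, $b_I$, $T$ and $\lfloor W_{\min I}\rfloor$ in
$O(\log n)$ nats, followed by the local description. On each epoch, and likewise
on $I_0$, put $\hat W_i=\lfloor W_{\min I}\rfloor+\sum_{t\le i}\hat z^I_t$. On an
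epoch, put $\hat\lambda_i=\max(b_I,(p'*\hat W)_i)$. Both $\lambda_i$ and
$\hat\lambda_i$ are at least $b_I$, so
\[
\psi(\lambda_i,\hat\lambda_i)\le\frac{(p'*(W-\hat W))_i^2}{2b_I}.
\]
The sequence $W-\hat W$ differs from the cumulative sum of $z^I-\hat z^I$ by a
sequence that is constant on $I$ and bounded by $C_\delta\sqrt{b^*}\log n$. By
\eqref{tail}, the convolution of this difference with $p'$ has squared norm at
most $C_\delta b^*\log^3n$ on $I$. Now use
\begin{equation}\label{young}
(u+v)^2\le(1+\delta)u^2+(1+1/\delta)v^2 .
\end{equation}
The epoch contributes at most $(1+\delta)\Phi+C_\delta(b^*/b_I)\log^3n$. By
\eqref{floor}, the last term is $O(n^{3/5}\log^3n)$ if $d=1$ and $O(\log^8n)$ if
$d=2$. Its sum over the epochs is $O(R_n)$.
\end{IEEEproof}

In the plane we always take the epochs to be the level sets of
$\lfloor(i+W_i)/h\rfloor$ outside $I_0$, with $h=\log^9n$. The next lemma limits
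how far any release pattern can avoid its own background.

\begin{lem}\label{self}
For $d=2$ and these epochs,
$\sum_Im_I/b_I\le(1+o(1))\,n/(\kappa\log n)$.
\end{lem}
\begin{IEEEproof}
For $0<\mu\le W_{n-1}$, let $t(\mu)=\min\{i:W_i\ge\mu\}$. Then
$\lambda_i=\int_0^{W_i}p_{i-t(\mu)}\,d\mu$. Put
$\tau_v(\mu)=t(\mu)-t(\mu-v)$. The intervals $(W_{\min I},W_{\max I}]$ are
disjoint, lie above $m_0$, and have lengths $m_I<h$. Take $\mu$ in the interval of
$I$, and let $h\le v<m_0$. Every $i\in I$ satisfies
$0\le i-t(\mu-v)\le\tau_v(\mu)+h$. Therefore
\[
\beta_I\ge(1-o(1))\,\kappa\int_h^{m_0}\frac{dv}{\tau_v(\mu)+h}.
\]
Let $\Gamma=\log(m_0/h)\sim\log n$. The Cauchy--Schwarz inequality gives
\[
\frac1{\beta_I}\le\frac{1+o(1)}{\kappa\Gamma^2}
\int_h^{m_0}\frac{\tau_v(\mu)+h}{v^2}\,dv .
\]
Since $0\le t(\cdot)<n$, we have $\int_{m_0}^{W_{n-1}}\tau_v(\mu)\,d\mu\le vn$.
Integrating over $\mu$ yields
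\[
\sum_I\frac{m_I}{\beta_I}\le(1+o(1))\frac{n\Gamma+W_{n-1}}{\kappa\Gamma^2}.
\]
The claim follows from \eqref{floor}, as $\sum_Im_I/b^*=O(n/\log^2n)$.
\end{IEEEproof}

\section{MC Network With Finite Storage}\label{finite}
\begin{thm}\label{thmF}
Assume finite storage, and let $0<\epsilon<1$. If $d=1$, then for large $n$,
\[
n^{3/4}/C\le\log M^*(n,\epsilon)\le Cn^{3/4},
\]
where $C$ does not depend on $\epsilon$. If $d=2$, then
\[
\log M^*(n,\epsilon)\sim\frac{\kappa\Delta}{2}\,\frac{n(\log\log n)^2}{\log n}.
\]
\end{thm}
\begin{IEEEproof}
\emph{Upper bounds.} By Lemmas~\ref{tx} and~\ref{cover}, it suffices to show that
$\mathcal B(\sigma,c)$ has cost at most
\begin{equation}\label{costB}
Cn^{3/4}\quad(d=1),\qquad
(1+o(1))\frac{\kappa c}{2}\,\frac{n(\log\log n)^2}{\log n}\quad(d=2).
\end{equation}
For $d=2$, sum Lemma~\ref{local}(c) over the epochs, and apply Lemmas~\ref{self}
and~\ref{glue}. The secondary terms total $O(n\log\log n/\log n)$, and $\delta$ is
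arbitrary.

For $d=1$, take as epochs the sets $\{i\notin I_0:2^k<W_i\le2^{k+1}\}$. By
\eqref{floor}, such an epoch satisfies
\begin{equation}\label{dyadic}
m_I\le2^k,\qquad b_I\ge2^k/(C\sqrt n).
\end{equation}
Lemma~\ref{local}(b) with $T=\lceil2+n2^{-k}\rceil$ gives
$\Phi\le Cn^{1/4}2^{k/2}\log(2+n2^{-k})$. The sum over $2^k\le Cn$ is at most
$Cn^{3/4}$, and Lemma~\ref{glue} applies.

\emph{Lower bounds.} Use frames of length $3Nw$ and $L=\Delta w$. This is feasible
by Lemma~\ref{tx}(a). Fix $0<\delta\le1/8$. Let $N$ be a large constant if $d=1$,
and let $N=\lfloor\log\log n\rfloor$ if $d=2$. Put
\[
b=(1+\delta)\frac{\Delta}{3N}\sum_{j<n}p_j,\qquad
S_w=\Delta\sum_{0\le j<w}(w-j)p_j,
\]
and let $w$ be the least positive integer with $S_w^2\ge2bw\log N$. If $d=1$, then
$S_w=\Theta(w^{3/2})$ and $w=\Theta(n^{1/4})$. If $d=2$, then
$S_w\sim\kappa\Delta w\log w$, whence
\begin{equation}\label{width}
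\log w\sim\log\log n,\qquad w\sim\frac{2b\log N}{(\kappa\Delta\log\log n)^2}.
\end{equation}
In both cases $\sum_{j<w}p_j=o(b)$. Hence $S_w=o(bw)$, and \eqref{level} gives
$\lambda_i\le b$.

Let $Z(u)$ be the sum of $\bar Y_i$ over the $w$ slots of symbol $u$. List $u$ if
$Z(u)\ge(1-\delta)S_w$. Let $u_0$ be the symbol sent. By \eqref{isi} and
$S_w\ge w^{2-d/2}/C$, the mean of $Z(u_0)$ is within $CS_wN^{-1/2}$ of $S_w$. For
large $N$, Chebyshev's inequality shows that $u_0$ is omitted with probability at
most $C_\delta/\log N$.

If $|u-u_0|\ge N^\delta$, the mean of $Z(u)$ is at most
$Cw^2(N^\delta w)^{-d/2}\le CS_wN^{-\delta/2}$. By \eqref{bern}, for large $N$ and
$n$ such a symbol is listed with probability at most $N^{-(1-2\delta)}$. The
expected list size is thus at most $CN^{2\delta}$. By Markov's inequality,
Lemma~\ref{list} applies with $\alpha=4\delta$ and $K\sim n/(3Nw)$.

For $d=1$ this gives a positive multiple of $n^{3/4}$. For $d=2$, \eqref{width}
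gives
\[
K\log N\sim\frac{\kappa\Delta}{2(1+\delta)}\,\frac{n(\log\log n)^2}{\log n},
\]
and we let $\delta\to0$.
\end{IEEEproof}

\section{MC Network With Unbounded Storage}\label{unbounded}
On the line, the background depends on the whole release schedule. The following
constant results from optimizing that schedule.

\begin{defi}
Let $(\mathsf A\rho)(t)=\int_0^t\rho(s)(t-s)^{-1/2}ds$. A non-negative step
function $\rho$ on $[0,1]$ is \emph{admissible} if $\int_0^t\rho\le t$ for all
$t$. With the convention $0/0=0$, put
\begin{equation}\label{defJ}
J=\sup_{\rho\text{ admissible}}\int_0^1\frac{\rho(t)}{\sqrt{(\mathsf A\rho)(t)}}\,dt .
\end{equation}
\end{defi}
Lemma~\ref{Jbounds} in the Appendix shows that $0.977<J<0.992$.

\begin{thm}\label{thmU}
Assume that $\varphi=\infty$ and $f(s)-s\to\Delta\in(0,\infty)$, and let
$0<\epsilon<1$. Then
\[
\log M^*(n,\epsilon)\sim
\begin{cases}
\displaystyle J\sqrt{\frac{\kappa\Delta}{32}}\;n^{3/4}\log n,&d=1,\\[3mm]
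\displaystyle\frac{\|p\|_2}{2}\sqrt{\frac\Delta\kappa}\;
n\sqrt{\frac{\log\log n}{\log n}},&d=2.
\end{cases}
\]
\end{thm}

\begin{remark}
Take $f(s)=\min(s+\Delta,\varphi)$ with $\varphi\ge\Delta$. In the plane, every
finite $\varphi$ gives the same leading term as $\varphi=\Delta$, which is a plain
peak constraint. Yet $\varphi=\infty$ gives a larger order of growth.
\end{remark}
\begin{remark}
The constant schedule $\rho=1$ gives only $2\sqrt2/3<0.943$ in \eqref{defJ}. On
the line, our codes therefore gain by holding back a positive fraction of the
total production until late in the block.
\end{remark}

\begin{IEEEproof}[Proof of the upper bounds in Theorem~\ref{thmU}]
Fix $c>\Delta$. By \eqref{costB}, the cost of $\mathcal B(0,s^*)$ is of smaller
order than the claimed expressions. By Lemmas~\ref{tx}(b) and~\ref{cover}, it
suffices to bound the cost of $\mathcal U(c)$ and then let $c\downarrow\Delta$.

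Apply Lemma~\ref{local}(a) in every epoch, with $T=\lceil n^{1/4}\rceil$ if $d=1$
and $T=\lceil\sqrt{\log n}\rceil$ if $d=2$. By Lemma~\ref{glue}, the cost is at
most
\begin{equation}\label{costU}
(1+\delta)^2\sqrt{\frac{P_T\log T}{2}}\ \sup_{x\in\mathcal U(c)}
\sum_I\frac{m_I}{\sqrt{b_I}}+O(n/T).
\end{equation}
The last term is negligible. For $d=2$, the Cauchy--Schwarz inequality and
Lemma~\ref{self} bound the sum by $(1+o(1))n\sqrt{c/(\kappa\log n)}$. Since
$P_T\log T/2\sim\|p\|_2^2(\log\log n)/4$, the planar bound follows.

Let $d=1$, and fix a small $\eta>0$. While $W_i\le\eta n$, use the dyadic epochs of
Theorem~\ref{thmF}. By \eqref{dyadic}, they contribute at most
$C\sqrt\eta\,n^{3/4}$ to the sum in \eqref{costU}. Afterwards, put $h=\eta^6n$ and
use the boundedly many epochs
\[
I_k=\{i<n:\ W_i>\eta n,\ (k-1)h\le i+\eta W_i<kh\},\qquad k\ge1.
\]
Write $m_k$ and $\beta_k$ for their parameters, with $m_k=0$ if $I_k$ is empty.
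Define $\rho(\theta)=m_k/h$ on $[kh,(k+1)h)$, and $\rho=0$ on $[0,h)$. Then
$\rho\le1/\eta$, and $\rho$ vanishes beyond $n'=(1+c\eta)n+2h$. Moreover
$\int_0^\theta\rho\le c\theta$, because $\sum_{j\le k}m_j\le ckh$.

For $j<k$, the slots of $I_j$ precede those of $I_k$ by less than $(k-j+1)h$.
Hence, for non-empty $I_k$ and $\theta\in[kh,(k+1)h)$,
\[
(1+o(1))\frac{\beta_k}{\kappa}
\ge\int_0^{\theta-h}\frac{\rho(s)\,ds}{\sqrt{\theta-s+2h}}
\ge(\mathsf A\rho)(\theta)-\frac{2\sqrt{3h}}{\eta}.
\]
The second inequality uses $\rho\le1/\eta$ and
\[
\int_0^hv^{-1/2}dv+\int_h^\infty\big(v^{-1/2}-(v+2h)^{-1/2}\big)dv=2\sqrt{3h}.
\]
Now $\sqrt h/\eta=\eta^2\sqrt n$, while $\beta_k\ge\eta\sqrt n/C$ by
\eqref{floor}. Thus $\kappa(\mathsf A\rho)(\theta)\le(1+C\eta)\beta_k$ for large
$n$. The function $t\mapsto\rho(n't)/c$ is admissible, so
\[
\sum_k\frac{m_k}{\sqrt{\beta_k}}
\le\frac{1+C\eta}{\sqrt\kappa}\int_0^{n'}\frac{\rho}{\sqrt{\mathsf A\rho}}
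\le(1+C\eta)\,J\sqrt{\frac c\kappa}\,(n')^{3/4}.
\]
By \eqref{floor}, passing from $\beta_I$ to $b_I$ costs a factor $1+o(1)$ and a
term $O(n^{7/10})$. Finally, $\sqrt{P_T\log T/2}\sim\kappa\log n/\sqrt{32}$.
Substitute in \eqref{costU}, and let $\eta,\delta\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thmU}]
Fix $0<c<\Delta$, and let $1/\delta>4$ be an integer. We use single pulses, so
$w=1$. Each frame has a bound $b$ on its intensity, and uses the mass
\begin{equation}\label{pulse}
L=\sqrt{2b\log N/P_N}.
\end{equation}

\emph{Frames for $d=2$.} Take $N=\lfloor\sqrt{\log n}\rfloor$,
$b=\kappa\Delta\log n$, and frames of length $\lceil L/c\rceil$. Here
$L=\Theta(\sqrt{\log n\log\log n})$. By \eqref{level},
$\lambda_i\le(1+o(1))\kappa c\log n\le b$. Also
\begin{equation}\label{K2}
K\log N\sim\frac{cn}{L}\log N\sim
\frac{c\,\|p\|_2}{2\sqrt{\kappa\Delta}}\;n\sqrt{\frac{\log\log n}{\log n}}.
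\end{equation}

\emph{Frames for $d=1$.} Take $N=\lfloor n^{1/4}/\log n\rfloor$ and an admissible
$\rho$ with positive integral. Divide $[0,1]$ into finitely many intervals $G$ on
which $\rho$ has a constant value $\rho_G$ and the continuous function
$\mathsf A\rho$ varies by at most $\delta$. If $\rho_G>0$, put
\[
b=\kappa c\sqrt n\,\Big(\max_G\mathsf A\rho+\delta\Big),
\]
and fill the slots in $nG$ with as many frames of length
$\lceil L/(c\rho_G)\rceil$ as fit. All other slots are silent. Here
$L\sim\sqrt{2b}/\kappa=\Theta(n^{1/4})$ and $\tilde x_i\le c\rho(i/n)$. By
\eqref{level}, in each frame
$\lambda_i\le\kappa c\sqrt n\,((\mathsf A\rho)(i/n)+o(1))\le b$. Counting frames
gives
\begin{equation}\label{K1}
K\log N\ge(1-o(1))\sqrt{\frac{\kappa c}{32}}\;n^{3/4}\log n
\int_0^1\frac{\rho}{\sqrt{\mathsf A\rho+2\delta}}.
\end{equation}

In both constructions the frames are longer than $3N$ for large $n$, and we have
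$L=o(b)$ and $L_{\max}=O(L)$. Also $W_i\le ci+O(L_{\max})$. By Lemma~\ref{tx}(b),
all symbol sequences become feasible after a delay of $O(L_{\max})=o(n)$ slots.

\emph{Tests.} For a set of lags $B\subset[0,N)$, put $P(B)=\sum_{j\in B}p_j^2$. Say
that $u$ \emph{passes on $B$} if
\[
Z_B(u)=\sum_{j\in B}p_j\bar Y_{N+u+j}\ge(1-\delta)LP(B).
\]
For $d=2$ we use the single band $B=[0,N)$. For $d=1$ we use the bands
$B_g=[N^{(g-1)\delta},N^{g\delta})$ with $1\le g\le1/\delta$, each of which has
$P(B_g)\sim\delta P_N$. A symbol is listed if it passes on every band. If $u_0$
was sent, \eqref{isi} gives
\begin{equation}\label{mean}
\mathbb EZ_B(u)=L\sum_{j\in B}p_jp_{j+u-u_0}+o(LP(B)).
\end{equation}
The variance is at most $bP(B)=O(L^2P(B)^2/\log N)$. So $u_0$ is listed with
probability tending to one. If the sum in \eqref{mean} is $o(P(B))$, then by
\eqref{bern} and \eqref{pulse}, $u$ passes on $B$ with probability at most
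\begin{equation}\label{pass}
N^{-((1-\delta)^2-o(1))P(B)/P_N}.
\end{equation}

For $d=2$, this applies whenever $|u-u_0|\ge N^\delta$, because $p\in\ell^2$. The
expected list size is $O(N^{2\delta})$.

For $d=1$, let $N^{g\delta}\le|u-u_0|<N^{(g+1)\delta}$ with $0\le g<1/\delta$. All
lags in $B_1,\ldots,B_g$ are smaller than $D=|u-u_0|$. On these bands the sum in
\eqref{mean} is zero if $u<u_0$, and at most $\sum_{j<D}p_jp_{j+D}\le C$ if
$u>u_0$. The $g$ tests use disjoint outputs, so they are independent given the
input. By \eqref{pass}, the expected number of listed symbols in this range is at
most
\[
2N^{(g+1)\delta}N^{-(1-2\delta)g\delta}\le2N^{3\delta}.
\]

In both dimensions, Lemma~\ref{list} therefore applies with $\alpha=4\delta$. Use
\eqref{K2} or \eqref{K1}, let $\delta\to0$ and $c\uparrow\Delta$, and for $d=1$
take the supremum over $\rho$.
\end{IEEEproof}

\section{Conclusions}\label{concl}
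In the Poisson model with free diffusion in one or two dimensions, the
transmitters considered here have zero capacity, and unbounded storage changes the
order of growth of the code size. We found the leading term, which does not depend
on the error probability, in three of the four cases. The constant for finite
storage on the line remains open, as does a closed form for $J$. All results rely
on the assumption of \cite{BGMN} that the counts are independent given the input.
They do not cover correlations caused by counting the same molecule repeatedly.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{local}]
We begin with two energy estimates and a rounding step.

\emph{Energy estimates.} Let $e$ be finitely supported, with cumulative sum $E$.
Write $\mathbf 1_k$ for the indicator of $[0,k)$, and put
\[
V_k=\|\mathbf 1_k*e\|_2^2=\sum_t(E_{t+k}-E_t)^2\le2k\|E\|_\infty\|e\|_1 .
\]
Since $p=-\sum_{k\ge1}p'_k\mathbf 1_k$, we have
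\begin{equation}\label{en2}
\|p*e\|_2\le\sum_{k\ge1}|p'_k|\sqrt{V_k}.
\end{equation}
For $d=1$ and finitely supported $E$, we use instead
\begin{equation}\label{en1}
\|p*e\|_2^2=\sum_{k\ge1}g_kV_k,\qquad\text{where } g_k\sim\kappa^2/k^2
\text{ as }k\to\infty.
\end{equation}
To see this, expand $\|p'*E\|_2^2$ in the autocorrelation of $p'$, whose sum over
$\mathbb Z$ is zero. This gives the identity with $g_k=-\sum_jp'_jp'_{j+k}$.
Summation by parts and \eqref{taps} then give
\[
g_k=\sum_{j\ge0}p_j(p'_{j+k+1}-p'_{j+k})
\sim\frac{3\kappa^2}{4}\int_0^\infty t^{-1/2}(t+k)^{-5/2}dt=\frac{\kappa^2}{k^2}.
\]
By causality, changing $E$ after $I$ does not change $\mathcal E(e)$.

\emph{Rounding.} Let $z^{(q)}$ be obtained by rounding the cumulative sum of $z$
down to multiples of $q$. It consists of at most $m/q$ quanta of mass $q$. The
cumulative error lies in $[0,q)$. When set to zero after $I$, it has total
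variation at most $2m$, so $V_k\le2q\min(km,q|I|)$. Hence, for every $T\ge2$,
\begin{equation}\label{round}
\mathcal E(z-z^{(q)})\le
\begin{cases}C(qm\log T+q^2|I|/T),&d=1,\\ Cqm,&d=2.\end{cases}
\end{equation}

\emph{Part (a): reduction.} We may assume that $\delta<1/2$, and prove the claim
with $C\delta$ in place of $\delta$. Measure mass in units of
$\sqrt{2b\log T/P_T}$. It then suffices to obtain a cumulative error of at most
$C_\delta$ together with
\begin{equation}\label{goal}
\ell+\frac{\log T}{P_T}\,\mathcal E(z-\hat z)
\le(1+C\delta)\,m\log T+C_\delta(|I|/T+\log n).
\end{equation}
Take $q=\delta^2$. By \eqref{round} and \eqref{young}, we may replace $z$ by
$z^{(q)}$.

\emph{Part (a) for $d=1$.} Let $T'\in[T,2T)$ be a power of two. Tile $\mathbb Z$ by
intervals of length $T'$, with an offset to be chosen. Repeatedly bisect every
interval that has mass greater than $1$ and more than one slot. Call the resulting
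intervals \emph{cells}, and let $H_s$ be the cell containing $s$. Let $\hat z$ be
the average of $z$ on each cell. Every bisected interval has mass greater than
$1$, so there are at most $\sum_sz_s\log_2(T'/|H_s|)$ of them.

To describe $\hat z$, give the offset, and one bit for each tile meeting $I$ to say
whether it has positive mass. Then label each interval of positive mass that
arises in the bisection. It is a cell, or it is bisected with mass in both halves,
only in the left half, or only in the right half. Give the first two labels
probability $\delta/2$ each, and the last two $(1-\delta)/2$ each. Each of the
first two labels occurs at most $m/q$ times. Finally, give the number of quanta in
each non-empty cell in unary. The total length is
\begin{equation}\label{treelen}
\ell\le(1+C\delta)\sum_sz_s\log\frac{T'}{|H_s|}+C_\delta m+C(|I|/T+\log n).
\end{equation}

The cumulative error $E$ vanishes at the last slot of each cell, and $|E|\le1$.
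Thus $V_k\le4km$, and \eqref{en1} gives
\[
\mathcal E(z-\hat z)\le(1+\delta)\kappa^2\sum_{s<t}\frac{(E_t-E_s)^2}{(t-s)^2}
+C_\delta m .
\]
If $s<t$ lie in the same cell $H$, then $z(H)\le1$ and
\[
(E_t-E_s)^2\le z((s,t])+z(H)(t-s)^2/|H|^2 .
\]
A given slot lies in $(s,t]$ for at most $k$ pairs with $t-s=k$. So the pairs in
$H$ contribute at most $z(H)(\log|H|+2)$.

For pairs in different cells, use $(E_t-E_s)^2\le2|E_t|+2|E_s|$. They contribute at
most $C\sum_t|E_t|/D_t$, where $D_t\ge1$ is the distance from $t$ to the complement
of $H_t$. Now $|E_t|$ is at most the mass of $z+\hat z$ between $t$ and the nearer
end of $H_t$. Therefore
\[
\sum_t\frac{|E_t|}{D_t}\le\sum_s(z_s+\hat z_s)\Big(1+\log\frac{|H_s|}{D_s}\Big)
\le Cm+\sum_sz_s\log\frac{|H_s|}{D_s}.
\]
Choose the offset uniformly at random. At each of the $1+\log_2T'$ dyadic levels,
$s$ is uniformly placed in its interval. A union bound over the levels gives
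\[
\mathbb P[\log(|H_s|/D_s)\ge y]\le2(1+\log_2T')e^{-y}.
\]
So the last sum is at most $Cm\log\log T$ for some offset. With that offset,
\begin{equation}\label{treeen}
\mathcal E(z-\hat z)\le(1+\delta)\kappa^2\sum_sz_s\log|H_s|+C_\delta m\log\log T.
\end{equation}
Since $\log T/P_T\to\kappa^{-2}$, the cell lengths cancel between \eqref{treelen}
and \eqref{treeen}. This proves \eqref{goal} for $T\ge T_0(\delta)$.

\emph{Part (a) for $d=2$.} Let $Q=1/\delta$. Let $r\ge2$ and $R\ge2r$ be integers
depending on $\delta$, to be chosen. While some interval of length $R$ carries
remaining mass greater than $1$, remove all the mass in it. We may take each such
interval to start at an occupied slot. This writes $z=y+v$, where $y$ is the
removed part. Let $m_y$ and $m_v$ be the masses of the two parts. At most $m_y$
intervals are used, and $v$ has mass at most $1$ on every interval of length $R$.

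A subset of $I$ of size $k$ can be described in $k\log T+2|I|/T$ nats, using the
Bernoulli law with parameter $1/T$. Describe in this way the starting points of the
removed intervals, and give their contents slot by slot in unary. This specifies
$y$ exactly. The rounded sequence $v^{(Q)}$ has at most $\delta m$ quanta, and at
most one in any interval of length $R$. Describe their positions too. Then
\begin{equation}\label{planelen}
\ell\le(m_y+\delta m)\log T+C_\delta m+4|I|/T.
\end{equation}
Let $\hat v$ spread each quantum of $v^{(Q)}$ evenly over the $R$ slots starting at
its position, and put $\hat z=y+\hat v$. Then $\hat v\le Q/R$, and the cumulative
sum of $e=z-\hat z=v-\hat v$ lies in $[0,2Q]$. In particular $V_k\le CQkm$. With
$p^\flat=p\,\mathbf 1_r$, we have
\begin{align*}
\|p^\flat*v\|_2^2&\le\|p\|_2^2\sum_{|s-t|<r}v_sv_t\le\|p\|_2^2\,m_v,\\
\|p^\flat*\hat v\|_2&\le\|p^\flat\|_1\|\hat v\|_2\le C\sqrt{Qm/R}\,\log r,\\
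\|(p-p^\flat)*e\|_2&\le p_r\sqrt{V_r}+\sum_{k>r}|p'_k|\sqrt{V_k}\le C\sqrt{Qm/r}.
\end{align*}
Choose $r$, and then $R$, so that the last two bounds are at most
$\delta\sqrt m$. Then $\mathcal E(e)\le\|p\|_2^2m_v+C\delta m$. Together with
\eqref{planelen} and $P_T\to\|p\|_2^2$, this proves \eqref{goal}.

\emph{Part (b).} Let $q=\lceil\sqrt b\rceil$, so that $b\le q^2\le Cb$. Cover $I$
by consecutive blocks of length $q$, starting at $\min I$. Let $\hat z$ be the
average of $z^{(q)}$ on each block. Describe the number of quanta in each block
using the geometric law with ratio $1/T$. This gives
\[
\ell\le(m/q)\log T+2(|I|/q+1)/T.
\]
The cumulative error is bounded by $Cq$, and its increments are bounded by $C$.
After $I$, let it return linearly to zero in $q$ steps. Its total variation is
then at most $3m$, so
\[
V_k\le C\min(k,q)\min\big(km,\;q(|I|+q)\big).
\]
Splitting \eqref{en1} at $k=q$ and $k=qT$ gives
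$\mathcal E(z-\hat z)\le Cq\,(m\log T+(|I|+q)/T)$. The claim follows.

\emph{Part (c).} By \eqref{round} and \eqref{young}, we may replace $z$ by
$z^{(1)}\in\mathcal B(\sigma+1,c)$. Cover $I$ by consecutive blocks of length
$T=\lceil\log n\rceil$, and let $\hat z$ be the average of $z$ on each block. The
block masses are integers of size at most $CT$. So $\ell\le C(1+|I|/T)\log T$, and
the cumulative error is at most $CT$.

Let $k\le T/2$. Every slot has at least $k-1$ slots of its own block on one side
of it. Hence
\[
\langle\mathbf 1_k*z,\mathbf 1_k*\hat z\rangle
=\sum_{s,t}z_s\hat z_t(k-|s-t|)^+
\ge\frac{k^2}{2}\sum_sz_s\hat z_s=\frac{k^2}{2}\|\hat z\|_2^2
\ge\frac12\|\mathbf 1_k*\hat z\|_2^2 .
\]
It follows that $V_k\le\|\mathbf 1_k*z\|_2^2\le(\sigma+1+ck)km$. For $k>T/2$, note
that $|E_t|$ is at most the mass of the block containing $t$. Thus
$V_k\le4\|E\|_2^2\le CT^2m$. Since $|p'_k|\sim\kappa/k^2$, \eqref{en2} gives
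\[
\|p*(z-\hat z)\|_2\le(1+o(1))\,\kappa\sqrt{cm}\,\log T,
\]
which proves the claim.
\end{IEEEproof}

\begin{lem}\label{Jbounds}
$\sqrt{3/\pi}\le J\le\sqrt{8(2\log2-1)/\pi}$.
\end{lem}
\begin{IEEEproof}
The function $\rho(t)=\frac32\sqrt t$ satisfies $\int_0^t\rho\le t$ and
$\mathsf A\rho=3\pi t/4$. Hence $\rho/\sqrt{\mathsf A\rho}=\sqrt{3/\pi}$.
Approximating it from below by step functions gives the lower bound.

For the upper bound, let $F$ be absolutely continuous on $[0,1]$ and zero on
$(-\infty,0]$, and put $\mathsf DF=\mathsf A(F')/\pi$. Since
$\mathsf A^2g=\pi\int_0^tg$, the operator $\mathsf A$ is injective and
$\mathsf A\mathsf DF=F$. By Fubini's theorem, for almost every $t$,
\[
(\mathsf DF)(t)=\frac1{2\pi}\int_{-\infty}^t\frac{F(t)-F(s)}{(t-s)^{3/2}}\,ds .
\]
Let $\rho$ be admissible, and put $u=\sqrt{\mathsf A\rho}$ and $v(t)=\sqrt{t^+}$.
Both are absolutely continuous, and $\mathsf D(u^2)=\rho$. If $u(t)>0$, then
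\[
\frac{u(t)^2-u(s)^2}{u(t)}\le2\,\frac{u(t)v(t)-u(s)v(s)}{v(t)}
-u(t)\,\frac{v(t)^2-v(s)^2}{v(t)^2},
\]
because the right side exceeds the left by $u(t)(u(s)/u(t)-v(s)/v(t))^2$.
Integrate in $s$ against the kernel above, and use $\mathsf D(v^2)=2\sqrt t/\pi$.
This gives
\[
\frac\rho u\le\frac{2\,\mathsf D(uv)}{\sqrt t}-\frac{2u}{\pi\sqrt t}
\quad\text{almost everywhere}.
\]
On the initial interval where $u=0$, both sides vanish. Next, integrate in $t$,
using $\mathsf A\mathsf D(uv)=uv$ and the identity
\[
\frac1{\sqrt t}=\frac1\pi\int_t^1\frac{ds}{s\sqrt{(1-s)(s-t)}}.
\]
The integrals may be interchanged, since $\mathsf D(uv)$ is integrable and $uv$ is
a multiple of $t^{3/4}$ near zero. We obtain
\[
\int_0^1\frac\rho u\le\frac2\pi\int_0^1\frac{u(s)}{\sqrt s}
\Big(\frac1{\sqrt{1-s}}-1\Big)ds .
\]
Finally, $\int_0^1u(s)^2(1-s)^{-1/2}ds=\pi\int_0^1\rho\le\pi$. The Cauchy--Schwarz
inequality and the substitution $y=\sqrt{1-s}$ give
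\[
J^2\le\frac4\pi\int_0^1\frac{(1-\sqrt{1-s})^2}{s\sqrt{1-s}}\,ds
=\frac8\pi\int_0^1\frac{1-y}{1+y}\,dy=\frac8\pi(2\log2-1).
\]
\end{IEEEproof}

\end{document}
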